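# Post-processing under arbitrary families of constraints: competing with every classifier that can be audited

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many unlabeled samples are needed to make a randomized classifier satisfy known, bounded expectation constraints. Available guarantees depend on the number of constraints or on the complexity of the whole family. We show that neither is needed. Take a finite set $\mathcal A$ of predictions and any countable family of constraints. If *one* feasible classifier can be audited to accuracy $\varepsilon$ from $n$ samples, then $T=O(n\log^2(n|\mathcal A|))$ samples suffice to reach expected violation $7\varepsilon+O(1/T)$. Given $\varepsilon$, we can also match the risk of that classifier up to $2/T$ in expectation, at the cost of $O(\sqrt{\log T/T})$ more violation. Neither uniform convergence nor Slater's condition is assumed. For quota constraints with a reject option, we determine the minimax rate of every normalized class of test functions up to absolute constants. The method solves one convex program per prediction.

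## 1 Introduction

Many requirements on a deployed classifier are bounds on expectations. Examples are parity between groups, a rejection budget, and limited disagreement with an older model. Chzhen, Hebiri and Taturyan (2025) treat them in one framework. With $M$ constraints and $T$ unlabeled samples, their algorithm has violation $\tilde O(T^{-1/2})$ under Slater's condition. Their bounds involve the Lagrange multipliers and the Euclidean size of the constraint vector, which can be of order $\sqrt M$.

What is the true statistical price of such post-processing? A natural benchmark is the price of *auditing*, that is, of estimating the constraint values of one given classifier. Auditing looks much easier. The auditor examines a fixed rule, whereas the learner must search over all randomized rules without overfitting.

We show that the learner needs only a polylogarithmic factor more data than the auditor of a single good classifier. The learner is not told which classifier this is, and other classifiers may be impossible to audit.

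**Contributions.** Throughout, the constraints form a countable family of known functions with values in $[-1,1]$. All bounds hold in expectation.

1. For finite $\mathcal A$, we prove an oracle inequality that charges each competing classifier only its own audit error (Theorem 1). For equality constraints and every distribution, our audit score is within a constant factor and $O(1/T)$ of the best score attainable with full knowledge of the distribution. The two audit sizes differ by a squared logarithm (Corollary 1).
2. For finite $\mathcal A$ and inequality constraints, we match the best score on audits of size $n$ with leading constant one and remainder $\tilde O(n/T)$ (Theorem 2).
3. If we charge the largest audit error over all classifiers, the logarithms disappear and $\mathcal A$ may be countably infinite (Theorem 3). This is minimax optimal for quota problems with a reject option (Theorem 4).
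4. Some dependence on $\log|\mathcal A|$ is necessary in Theorem 1 (Proposition 1).

The main tool is a generalization bound for bagging (Lemma 4). Its complexity term involves only the decisions actually taken on a single batch.

**Organization.** Section 2 defines the problem and gives examples. Section 3 proves the generalization bounds. Section 4 derives the guarantees and discusses related work. Section 5 contains the lower bounds.

**Notation.** We write $[T]=\{1,\dots,T\}$ and assume $T\ge4$. For a signed measure $\nu$, we write $\nu(c)=\int c\,d\nu$, and $\|\nu\|_1$ is its total variation norm. When $\mathcal A$ is finite,
$$D=\lceil\log_3(T^3|\mathcal A|)\rceil .$$
We use two standard facts about binomial variables:
$$\mathbb E\frac1{1+\mathrm{Bin}(m-1,p)}\le\frac1{mp},\qquad \mathbb P\big(\mathrm{Bin}(m,p)<mp/2\big)\le e^{-mp/8}.\tag{1}$$

## 2 Problem setup

The feature $X\in\mathcal X$ has unknown law $P$, and we observe i.i.d. copies $X_1,\dots,X_T$. The set $\mathcal A$ is finite unless stated otherwise. A randomized classifier is a Markov kernel $\pi$ from $\mathcal X$ to $\mathcal A$. We denote by $\mu^\pi$ the joint law of $X$ and the prediction.

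We are given a loss $\ell:\mathcal X\times\mathcal A\to[0,1]$ and a nonempty countable family $\mathcal C$ of measurable functions $\mathcal X\times\mathcal A\to[-1,1]$. For a signed measure $\nu$, put
$$V(\nu)=\sup_{c\in\mathcal C}\nu(c),\qquad \|\nu\|=\sup_{c\in\mathcal C}|\nu(c)| .$$
The map $V$ is convex and positively homogeneous. Moreover, $V(\nu)\le V(\nu')+\|\nu-\nu'\|$ and $\|\nu\|\le\|\nu\|_1$.

The *risk* is $\mathcal R(\pi)=\mu^\pi(\ell)$ and the *violation* is $V(\pi)=V(\mu^\pi)$. The problem is
$$\min_\pi\{\mathcal R(\pi):V(\pi)\le0\}.$$
Adding the zero function to $\mathcal C$ replaces $V$ by its positive part. A known target for the risk is one more constraint, so we first concentrate on $V$. Corollary 2 treats an unknown target.

**Definition 1 (Audit).** For fresh samples $X'_1,\dots,X'_n$, let $\mu_n^\pi=\frac1n\sum_i\delta_{X'_i}\otimes\pi(\cdot\mid X'_i)$. The *audit score* and the *audit error* of $\pi$ are
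$$V_n(\pi)=\mathbb E\,V(\mu_n^\pi),\qquad e_n(\pi)=\mathbb E\,\|\mu_n^\pi-\mu^\pi\| .$$
We set $\bar e_n=\sup_\pi e_n(\pi)$, with the supremum outside the expectation.

**Lemma 1.** The map $\pi\mapsto V_n(\pi)$ is convex, and $V(\pi)\le V_n(\pi)\le V(\pi)+e_n(\pi)$. The sequences $V_n(\pi)$ and $e_n(\pi)$ are nonincreasing, and $n\,e_n(\pi)$ is nondecreasing.

*Proof.* The first sentence follows from Jensen's inequality and the properties of $V$. An empirical measure on $n+1$ points is the average of its $n+1$ leave-one-out versions, so convexity shows that $V_n$ and $e_n$ are nonincreasing. Finally, adding an independent centered term to a sum cannot decrease its expected seminorm. ∎

### 2.1 Examples of problems

**Finitely many constraints.** Let $\mathbf c=(c_1,\dots,c_M)$ have Euclidean norm at most one. Take $\mathcal C=\{\langle u,\mathbf c\rangle:u\in\mathbb Q_+^M,\ \|u\|_2\le1\}$. Then $V$ is the violation used by Chzhen et al. (2025). We have $\bar e_n\le\sigma/\sqrt n$, where $\sigma^2=\mathbb E\max_a\|\mathbf c(X,a)\|_2^2$.

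**Demographic parity in total variation.** Let $S$ be a binary attribute and $\tau(x)=\mathbb P(S=1\mid X=x)$. Take the functions $(\tau(x)-\mathbb P(S=1))h(a)$ for all $h:\mathcal A\to\{\pm1\}$. Then $V$ is proportional to the total variation distance between the predictions in the two groups.

Here $\bar e_n$ can be of order $\min\{1,\sqrt{|\mathcal A|/n}\}$. For a given classifier, however, Cauchy–Schwarz gives
$$e_n(\pi)\le\sum_a\sqrt{\frac{\mathbb E\,\pi(a\mid X)^2}n}\le\sqrt{\frac{\chi(\pi)}n},\qquad \chi(\pi)=\sum_a\frac{\mathbb E\,\pi(a\mid X)^2}{\mathbb E\,\pi(a\mid X)},$$
with $0/0=0$. The quantity $\chi(\pi)$ is at most the number of predictions that $\pi$ uses. In set-valued classification with $L$ classes we have $|\mathcal A|=2^L$. Theorem 1 then competes with $\pi$ using $\tilde O(L^2\chi(\pi)/\varepsilon^2)$ samples.

**Capacities for a rich family of groups.** Let $\mathcal A=\{0,1\}$. Take $c_G(x,a)=a\mathbf 1\{x\in G\}-b_G$ with $b_G\in[0,1]$. The groups $G$ may have infinite VC dimension, and $\bar e_n$ need not tend to zero.

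Suppose that their traces on $\{x:\pi(1\mid x)>0\}$ have VC dimension at most $d$, where $d\ge1$. The usual VC bound gives $e_n(\pi)=O(\sqrt{d/n})$. This region is unknown to the learner and belongs to no prescribed class.

**Numerical predictions.** Let $\mathcal A=\mathbb Q$, and take the functions $\pm(\tau(x)-\mathbb P(S=1))\mathbf 1\{a\le t\}$ for $t\in\mathbb Q$. This expresses parity in Kolmogorov distance, and $\bar e_n=O(n^{-1/2})$. Theorem 3 applies without a grid and without any regularity of the loss.

## 3 Proposed methodology

On a finite batch of individuals, enforcing constraints is a convex program. We turn any procedure for batches into a classifier.

**Definition 2 (Batch rule).** A batch rule assigns to every finite tuple $(x_i)_{i\in J}$ a tuple $(\rho_i)_{i\in J}$ of distributions on $\mathcal A$. The assignment is measurable and commutes with permutations. We write
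$$f_i(J)=\delta_{x_i}\otimes\rho_i,\qquad \nu_J=\frac1{|J|}\sum_{i\in J}f_i(J),\qquad \nu_K=\frac1{|K|}\sum_{i\in K}f_i(J)\quad(\emptyset\ne K\subseteq J).$$
Thus $\nu_K$ uses the decisions made on the whole batch. A *mock audit of rate $p$* is a random set $K\subseteq J$. It contains one uniformly chosen member of $J$, and each other member independently with probability $p$.

For $I\subseteq[T]$, let $\pi_I(\cdot\mid x)$ be the distribution that the rule gives to $x$ in the batch formed by $(X_i)_{i\in I}$ and $x$. Let $I$ contain each index independently with probability $1/4$. The *bagged classifier* is
$$\hat\pi=\frac1T\sum_{i=1}^T\mathbb E_I[\pi_I\mid i\notin I].\tag{2}$$

We write $\mathbb E_*$ for expectation over a batch of $1+\mathrm{Bin}(T-1,1/4)$ i.i.d. features and its mock audit. This law arises by size-biasing. Suppose that each index lies in $J$ with probability $1/4$ and, given this, in $K$ with probability $p$, independently across indices. Then, for any bounded $\varphi$ that is invariant under relabeling,
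$$\mathbb E\Big[\frac{4|K|}{pT}\varphi(J,K)\Big]=\frac1T\sum_{i=1}^T\mathbb E[\varphi(J,K)\mid i\in K]=\mathbb E_*\varphi(J,K).\tag{3}$$
Terms with $K=\emptyset$ are read as zero.

**Lemma 2 (Out-of-bag bound).** Let $\mathcal A$ be countable. For every batch rule,
$$\mathbb E\,\mathcal R(\hat\pi)=\mathbb E_*\nu_J(\ell),\qquad \mathbb E\,V(\hat\pi)\le\mathbb E_*V(\nu_J)+\tfrac43\bar e_T .$$

*Proof.* Adding an out-of-bag index $i$ to $I$ produces a batch that contains $i$. Hence
$$\bar\nu:=\frac4{3T}\,\mathbb E_I\sum_{i\notin I}f_i(I\cup\{i\})=\frac1T\sum_i\mathbb E_J[f_i(J)\mid i\in J]=\mathbb E_J\Big[\frac{4|J|}T\nu_J\Big].$$
Use (3) with $p=1$ and Jensen's inequality. They give $\mathbb E\,\bar\nu(\ell)=\mathbb E_*\nu_J(\ell)$ and $\mathbb E\,V(\bar\nu)\le\mathbb E_*V(\nu_J)$. By (2),
$$\mu^{\hat\pi}-\bar\nu=\frac4{3T}\,\mathbb E_I\sum_{i\notin I}\big(\mu^{\pi_I}-\delta_{X_i}\otimes\pi_I(\cdot\mid X_i)\big).$$
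Given $I$ and $(X_j)_{j\in I}$, the summands are i.i.d. and centered. By Lemma 1, the expected seminorm of their sum is at most $T\bar e_T$. Both claims follow. ∎

Lemma 2 pays for auditing the classifiers $\pi_I$, over which we have no direct control. Each out-of-bag point is decided in a different batch. Making the decisions *within* each batch easy to audit therefore says nothing immediate about $\pi_I$.

To overcome this, we split the data into a training part and a held-out part, and let a few held-out points enter the batch. These points form a mock audit of that batch. We then extrapolate to the case in which none enters.

Let $\xi_1,\dots,\xi_T$ be independent uniform signs. For $t\in[-1,1]$, let $\mathbb E_t[\,\cdot\mid\xi]$ average over a set $J$ that contains each $i$ independently with probability $(1+t\xi_i)/4$.

**Lemma 3 (Extrapolation).** Fix $X_1,\dots,X_T$. For $i\in J\subseteq[T]$, let $w_i(J)$ be a signed measure on $\{X_1,\dots,X_T\}\times\mathcal A$ with $\|w_i(J)\|_1\le2$. Put $u_i(t)=\mathbb E_t[w_i(J\cup\{i\})\mid\xi]$. Let $G(t)$ be either
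$$\frac1T\sum_i(1-\xi_i)u_i(t)\qquad\text{or}\qquad\frac tT\sum_i\xi_iu_i(t).$$
Then, for all $t\in[-1,1]$,
$$\mathbb E_\xi\|G(1)-G(t)\|\le(1-t)D^2\Big(\sup_{|s|\le1}\mathbb E_\xi\|G(s)\|+\frac2T\Big)+\frac4T .$$
For the second choice of $G$, the supremum is attained at $s=1$.

*Proof.* Regard the measures as vectors with at most $T|\mathcal A|$ coordinates. Put
$$\psi_j=\frac{4\cdot\mathbf 1\{j\in J\}-1}{\sqrt3},\qquad \psi_U=\prod_{j\in U}\psi_j,\qquad \xi_U=\prod_{j\in U}\xi_j .$$
The $\psi_U$ form an orthonormal basis when the inclusion probabilities equal $1/4$. Therefore
$$w_i(J\cup\{i\})=\sum_{U\subseteq[T]\setminus\{i\}}\hat w_i(U)\,\psi_U,\qquad \sum_U\|\hat w_i(U)\|_2^2\le4 .$$
Since $\mathbb E_t[\psi_j\mid\xi]=t\xi_j/\sqrt3$, we obtain
$$u_i(t)=\sum_{U\subseteq[T]\setminus\{i\}}(t/\sqrt3)^{|U|}\,\hat w_i(U)\,\xi_U .\tag{4}$$

Let $\tilde u_i(t)$ keep the terms with $|U|<D$. The $\xi_U$ are orthonormal, so
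$$\mathbb E_\xi\|u_i(t)-\tilde u_i(t)\|_1\le\sqrt{T|\mathcal A|}\cdot2\cdot3^{-D/2}\le2/T .$$
Define $\tilde G$ from the $\tilde u_i$ as $G$ is defined from the $u_i$. Neither $u_i$ nor $\tilde u_i$ depends on $\xi_i$, and $\mathbb E|1-\xi_i|=1$. Hence $\mathbb E_\xi\|G(t)-\tilde G(t)\|\le2/T$ on $[-1,1]$.

The function $\tilde G$ is a polynomial in $t$ of degree at most $D$. Markov's inequality states that a real polynomial $Q$ of degree at most $D$ satisfies $\max_{[-1,1]}|Q'|\le D^2\max_{[-1,1]}|Q|$. By the Hahn–Banach theorem, the same holds for polynomials with values in a seminormed space. Applying it with the seminorm $\mathbb E_\xi\|\cdot\|$ and integrating from $t$ to $1$ gives
$$\mathbb E_\xi\|\tilde G(1)-\tilde G(t)\|\le(1-t)D^2\sup_{|s|\le1}\mathbb E_\xi\|\tilde G(s)\| .$$
Replacing $\tilde G$ by $G$ proves the inequality.

For the second choice of $G$, formula (4) shows that $G(s)$ is obtained from $G(1)$ by multiplying each monomial of degree $k$ in $\xi$ by $s^k$. This is the same as averaging over independent flips of the signs, each with probability $(1-s)/2$. Such averaging cannot increase $\mathbb E_\xi\|\cdot\|$. ∎

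**Lemma 4 (Generalization from a mock audit).** For every batch rule, the following bounds hold.

(a) For every rate $p\in(0,1]$,
$$\mathbb E\,V_T(\hat\pi)\le\mathbb E_*V(\nu_K)+3pD^2+\frac4T .$$

(b) For the rate $p=1/(4D^2)$,
$$\mathbb E\,V_T(\hat\pi)\le\mathbb E_*\big[V(\nu_J)+2\|\nu_K-\nu_J\|\big]+\frac{20}T .$$

*Proof.* **Reduction to held-out points.** Let $H=\{i:\xi_i=-1\}$ and $\pi^\xi=\mathbb E_1[\pi_J\mid\xi]$. At $t=1$ the set $J$ avoids $H$, so $\pi^\xi$ does not depend on $(X_i)_{i\in H}$. Given only that $i\in H$, the set $J$ omits $i$ and contains each other index independently with probability $1/4$. Thus (2) can be written as
$$\hat\pi=\mathbb E_\xi\Big[\frac{2|H|}T\pi^\xi\Big].$$
By Lemma 1, $V_T(\hat\pi)\le\mathbb E_\xi\big[\frac{2|H|}TV_{|H|}(\pi^\xi)\big]$. The points indexed by $H$ are a fresh sample for $\pi^\xi$. Since $V$ is positively homogeneous,
$$\mathbb E\,V_T(\hat\pi)\le\mathbb E\,V\Big(\frac2T\sum_{i\in H}\mathbb E_1[f_i(J\cup\{i\})\mid\xi]\Big).\tag{5}$$

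From now on let $t=1-2p$ and $K=J\cap H$. Given $\xi$, an index of $H$ lies in $J$ with probability $p/2$, and any other index does so with probability $(1-p)/2$. After averaging over $\xi$, the pair $(J,K)$ has the law used in (3).

**Part (a).** Apply Lemma 3 with $w_i=f_i$ and the first choice of $G$. The right side of (5) is $\mathbb E\,V(G(1))$. Also,
$$G(t)=\frac4{pT}\,\mathbb E_t\Big[\sum_{i\in K}f_i(J)\ \Big|\ \xi\Big].$$
Jensen's inequality and (3) give $\mathbb E\,V(G(t))\le\mathbb E_*V(\nu_K)$. Each $u_i(s)$ is a probability measure, so $\mathbb E_\xi\|G(s)\|\le1$. Lemma 3 then gives
$$\mathbb E\|G(1)-G(t)\|\le2pD^2(1+2/T)+4/T\le3pD^2+4/T .$$

**Part (b).** Take $w_i(J)=f_i(J)-\nu_J$ and the second choice of $G$. Splitting $f_i=\nu_J+w_i$ in (5) yields
$$\mathbb E\,V_T(\hat\pi)\le\mathbb E_*V(\nu_J)+\mathbb E\Big\|\frac2T\sum_{i\in H}u_i(1)\Big\| .\tag{6}$$
We have $\sum_{i\in J}w_i(J)=0$ for every $J$. Consequently,
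$$\sum_{i\notin H}u_i(1)=2\,\mathbb E_1\Big[\sum_{i\in J}w_i(J)\ \Big|\ \xi\Big]=0 ,$$
and the last term of (6) equals $2\,\mathbb E\|G(1)\|$.

Put $Z=\mathbb E_t\big[\sum_{i\in K}w_i(J)\mid\xi\big]$. The same zero-sum property gives
$$\sum_{i\in H}u_i(t)=\frac2pZ,\qquad \sum_{i\notin H}u_i(t)=-\frac2{1-p}Z .$$
It follows that
$$2G(t)=-\frac t{1-p}\cdot\frac4{pT}Z .$$
Now $0\le t\le1-p$ and $\sum_{i\in K}w_i(J)=|K|(\nu_K-\nu_J)$. By Jensen's inequality and (3),
$$2\,\mathbb E\|G(t)\|\le\mathbb E_*\|\nu_K-\nu_J\| .$$

Finally, $(1-t)D^2=1/2$, and the supremum in Lemma 3 is attained at $s=1$. Therefore
$$\mathbb E\|G(1)\|\le\mathbb E\|G(t)\|+\tfrac12\mathbb E\|G(1)\|+5/T .$$
Rearranging gives $2\,\mathbb E\|G(1)\|\le2\,\mathbb E_*\|\nu_K-\nu_J\|+20/T$. Substituting this in (6) completes the proof. ∎

### 3.1 Discussion on Lemma 4

The batch rule is arbitrary and need not be stable. No union bound over its possible outputs appears. Each right side is the expectation of a quantity that can be computed from the batch and is convex in the decisions. We can therefore design the rule by minimizing the bound itself.

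Since $V\le V_T$, both bounds also control the population violation.

## 4 Proposed algorithm

The following procedure draws a prediction from (2).

> **Algorithm 1 (prediction at $x$).**
> 1. Discard one of $X_1,\dots,X_T$, chosen uniformly.
> 2. Keep each remaining sample independently with probability $1/4$.
> 3. Add $x$ to the kept samples and apply the batch rule.
> 4. Draw the prediction from the distribution assigned to $x$.

Our main batch objective is
$$F(\rho)=V(\nu_J)+2\,\mathbb E_K\|\nu_K-\nu_J\|,\qquad p=\frac1{4D^2}.\tag{7}$$
It asks for decisions that satisfy the constraints and that a small subsample represents well.

For finite $\mathcal A$, all our programs are convex problems on a product of simplices. We take the solution of least Euclidean norm. It is unique, hence commutes with permutations, and it is measurable by standard selection results.

**Theorem 1 (Oracle inequality).** Let $\mathcal A$ be finite, and let the batch rule minimize (7). For every $P$, every $\mathcal C$, and every integer $1\le n\le T/(32D^2)$,
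$$\mathbb E\,V(\hat\pi)\le\mathbb E\,V_T(\hat\pi)\le\inf_\pi\big\{V(\pi)+7e_n(\pi)\big\}+\frac{26}T .$$

*Proof.* Fix $\pi$, and let $F^\pi$ be the value of (7) at the decisions $\rho_i=\pi(\cdot\mid X_i)$. Condition on the batch size $m$, and suppose that $m\ge T/8$. Then $m\ge pm\ge n$. By Lemma 1 and (1),
$$e_m(\pi)\le e_n(\pi),\qquad \mathbb E\,e_{|K|}(\pi)\le e_n(\pi)\,\mathbb E\Big[1+\frac n{|K|}\Big]\le2e_n(\pi).$$
Compare both $\nu_J$ and $\nu_K$ with $\mu^\pi$. This gives
$$\mathbb E_*[F^\pi\mid m]\le V(\pi)+3e_m(\pi)+2\,\mathbb E\,e_{|K|}(\pi)\le V(\pi)+7e_n(\pi).\tag{8}$$

The batch size stochastically dominates $\mathrm{Bin}(T,1/4)$. By (1), the event $m<T/8$ has probability at most $e^{-T/32}\le e^{-D^2}\le1/T$. On that event, $F^\pi-V(\pi)\le6$. Hence the expected minimum of (7) is at most $V(\pi)+7e_n(\pi)+6/T$. Lemma 4(b) concludes the proof. ∎

The algorithm uses neither $n$ nor any information about $\pi$. For equality constraints, its guarantee can be compared with a lower bound that holds for each distribution separately.

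**Corollary 1 (Comparison with a known distribution).** In Theorem 1, suppose that $\mathcal C=-\mathcal C$. Put $\mathrm{OPT}_n=\inf_\pi V_n(\pi)$. Then
$$\mathrm{OPT}_T\le\mathbb E\,V_T(\hat\pi)\le15\,\mathrm{OPT}_n+\frac{26}T .$$

*Proof.* The first inequality holds by definition. For the second, note that $V=\|\cdot\|$. Hence $V(\pi)\le V_n(\pi)$ and $e_n(\pi)\le V_n(\pi)+V(\pi)\le2V_n(\pi)$. ∎

We now bring back the risk, without assuming that its optimal value is known.

**Corollary 2 (Risk and constraints).** Let $\mathcal A$ be finite, $\varepsilon\ge0$, and $1\le n\le T/(32D^2)$. Let the batch rule minimize $\nu_J(\ell)$ subject to
$$F(\rho)\le\varepsilon+20\sqrt{\ln T/T},$$
and return uniform distributions if this is infeasible. If a classifier $\pi$ satisfies $V(\pi)+7e_n(\pi)\le\varepsilon$, then
$$\mathbb E\,\mathcal R(\hat\pi)\le\mathcal R(\pi)+\frac2T,\qquad \mathbb E\,V(\hat\pi)\le\varepsilon+20\sqrt{\frac{\ln T}T}+\frac{30}T .$$

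*Proof.* Condition on a batch size $m\ge T/8$. By symmetry, $\mathbb E_K[\mathbf 1\{i\in K\}/|K|]=1/m$. Changing one feature therefore changes $F^\pi$ by at most $2/m+2(2/m+2/m)=10/m$.

By (8) and McDiarmid's inequality, $F^\pi$ exceeds $\varepsilon+s$ with probability at most $e^{-s^2m/50}$. For $s=20\sqrt{\ln T/T}$, this is at most $1/T$. Together with $\mathbb P(m<T/8)\le1/T$, this shows that the decisions of $\pi$ are admissible except with probability $2/T$.

Since $0\le\ell\le1$, the risk bound follows from Lemma 2. Since $F\le5$, the violation bound follows from Lemma 4(b). ∎

**Estimated losses and constraints.** Suppose that the algorithm is run with estimates $\hat\ell$ and $\hat c$, built from independent data and having the same ranges as $\ell$ and $c$. Put
$$\Delta_\ell=\mathbb E\max_a|\ell-\hat\ell|(X,a),\qquad \Delta_c=\sup_{c\in\mathcal C}\mathbb E\max_a|c-\hat c|(X,a).$$
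The estimates change the risk of any classifier by at most $\Delta_\ell$, and its violation by at most $\Delta_c$.

Let $\pi$ be feasible for the true constraints. Suppose that $\varepsilon\ge\Delta_c+7e_n(\pi)$, with $e_n$ computed for the estimated family. Then Corollary 2 holds for the true risk and violation, with $2\Delta_\ell$ and $\Delta_c$ added respectively.

### 4.1 Two other batch objectives

With inequality constraints, a classifier can pass an audit even though its slack constraints are poorly estimated. The next result competes with the audit score itself.

**Theorem 2.** Let $\mathcal A$ be finite and $n\ge1$. Put $p=\min\{1,(8n+32\ln T)/T\}$, and let the batch rule minimize $\mathbb E_KV(\nu_K)$. For every $P$ and $\mathcal C$,
$$\mathbb E\,V_T(\hat\pi)\le\inf_\pi V_n(\pi)+\frac{32D^2(n+4\ln T)}T .$$

*Proof.* If $p=1$, the remainder is at least $4$ and there is nothing to prove. Otherwise, under $\mathbb E_*$ the size $|K|$ has law $1+\mathrm{Bin}(T-1,p/4)$. It stochastically dominates a binomial variable with mean $2n+8\ln T$. By (1), $\mathbb P(|K|<n)\le1/T$.

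By Lemma 1, the decisions of any $\pi$ have expected objective $\mathbb E\,V_{|K|}(\pi)\le V_n(\pi)+2/T$. Lemma 4(a) gives the total remainder $3pD^2+6/T\le4pD^2$, as claimed. ∎

When every classifier can be audited, no penalty is needed.

**Theorem 3.** Let $\mathcal A$ be countable and $\zeta>0$. Let the batch rule minimize $V(\nu_J)$ to within $\zeta$. For every $P$ and $\mathcal C$,
$$\mathbb E\,V(\hat\pi)\le\inf_\pi V(\pi)+\tfrac{16}3\bar e_T+\zeta .$$

*Proof.* Such a rule exists. Take the first $\zeta$-optimal element of a countable dense set of decisions, and average over all orderings of the batch. Convexity preserves $\zeta$-optimality.

For any $\pi$, identity (3) with $p=1$ and Lemma 1 give
$$\mathbb E_*V(\nu_J)\le V(\pi)+\mathbb E\Big[\frac{4|J|}Te_{|J|}(\pi)\Big]+\zeta\le V(\pi)+4e_T(\pi)+\zeta .$$
Now apply Lemma 2. ∎

### 4.2 Related works

**Comparison to Chzhen et al. (2025).** Their framework is our starting point. We remove Slater's condition, the dependence on the multipliers, and the restriction to finitely many constraints.

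Their method has two advantages. It needs only a second moment of the constraints, and its softmax output is cheap to evaluate. Algorithm 1 solves a convex program with about $T|\mathcal A|/4$ variables for each prediction. A stochastic subgradient of (7) requires one mock audit and a constant number of linear maximizations over $\mathcal C$.

**Comparison to uniform convergence and online methods.** Xian and Zhao (2024) and Zhang et al. (2026) analyze fair post-processing through the complexity of a class of Lagrangian rules. For the related problem of learning prices, the sample bounds of Hsu et al. (2016) and Teng and Wang (2026) grow at least linearly with the number of constraints. Kearns et al. (2018) handle infinitely many subgroups when the groups and the classifiers both have finite VC dimension. Okoroafor (2026) studies multicalibration over VC classes.

For finitely many constraints, online dual methods already give rates such as $\sqrt{\log M/T}$ (Agrawal and Devanur, 2015). We do not claim these special cases as new. All these approaches charge for the complexity of the whole family. We know of no earlier guarantee that charges only for auditing the competitor.

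**Origin of the tools.** Placing the test point symmetrically in a batch is a classical idea. It appears in transductive prediction (Haussler et al., 1994), mechanism design (Hartline et al., 2011), and online packing (Kesselheim et al., 2014). Lemma 2 combines the convexity argument of Blum et al. (1999) with the identity between leave-$p$-out and averaged leave-one-out estimates (Celisse and Mary-Huard, 2018). Aden-Ali et al. (2023) pass from leave-one-out bounds to population bounds for scalar losses by a martingale method.

The smoothing effect of bagging is studied by Buja and Stuetzle (2006) and Soloff et al. (2023). Foster et al. (2019) bound its generalization through the stability of a data-dependent hypothesis class.

Lemmas 3 and 4 borrow from analysis on the discrete cube. Recovering a function from a slightly smoothed version goes back to Pisier (1986). Our mock audit is modeled on the biased-sign representation of Ivanisvili, van Handel and Volberg (2020). Vector-valued Markov inequalities on the cube are developed by Eskenazis and Ivanisvili (2020). Our contribution is to combine these ideas with the geometric decay in (4), so that the decisions on one batch control generalization.

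## 5 Limits of the approach

### 5.1 The minimax rate of quota problems

Let $\mathcal A$ be countable and contain a reject option $r$. Let $\mathcal G$ be a countable class of functions on $\mathcal X\times\mathcal A$ with $g(\cdot,r)=0$. Normalize it so that $\sup_{g,x,a}|g(x,a)|=1$. Its worst-case Rademacher complexity is
$$\mathfrak R_T=\sup_{(x_i,a_i)_{i\le T}}\mathbb E\sup_{g\in\mathcal G}\Big|\frac1T\sum_{i=1}^T\xi_ig(x_i,a_i)\Big| .$$

A *quota problem* has features in $\mathcal X\times\mathbb N$. The loss may use the second coordinate, while $\mathcal G$ ignores it. The problem specifies a loss with values in $[0,1]$, a level $b_0\in[0,1]$, and quotas $b_g\in[-1,1]$. The error of a classifier is
$$W(\pi)=\max\Big\{\mathcal R(\pi)-b_0,\ \sup_g|\mu^\pi(g)-b_g|\Big\}.$$
Define
$$\mathcal M_T=\sup_{\text{problems}}\ \inf_{\text{procedures}}\ \sup_P\ \mathbb E\,W(\hat\pi),$$
where $P$ ranges over the laws under which some classifier has $W=0$.

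**Theorem 4.** For every such class $\mathcal G$,
$$2^{-19}\,\mathfrak R_T\le\mathcal M_T\le15\,\mathfrak R_T .$$

*Proof.* **Upper bound.** Apply Theorem 3 to the functions $(\ell-b_0)/2$ and $\pm(g-b_g)/2$, so that $W=2V$. Symmetrization gives $2\bar e_T\le2\mathfrak R_T+1/(2\sqrt T)$. Khintchine's inequality, $\mathbb E|\xi_1+\dots+\xi_k|\ge\sqrt{k/2}$, gives $\mathfrak R_T\ge(2T)^{-1/2}$. Since $\frac{16}3(2+2^{-1/2})<15$, it suffices to take $\zeta$ small.

**Lower bound.** Write $\mathbf g(x,a)=(g(x,a))_{g\in\mathcal G}$, with the supremum norm, and put $R=T\mathfrak R_T$. By splitting into blocks, a Rademacher sum of any $m$ such vectors has expected norm at most $(1+m/T)R$.

Put $\theta=1/512$ and $N=512T$. Choose $T$ pairs whose Rademacher sum has expected norm at least $15R/16$, and repeat each pair $512$ times. By Khintchine's and Jensen's inequalities, the resulting $N$ pairs satisfy
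$$\mathbb E\Big\|\sum_{i=1}^N\xi_i\mathbf g(x_i,a_i)\Big\|_\infty\ge15R .\tag{9}$$

Draw hidden uniform signs $\xi_1,\dots,\xi_N$. The law $P$ first picks a cell $i\in[N]$ uniformly. It returns $x_i^+=(x_i,2i)$ with probability $(1+\theta\xi_i)/2$, and $x_i^-=(x_i,2i+1)$ otherwise. The loss is zero for $a_i$ at $x_i^+$ and for $r$ at $x_i^-$. It is one everywhere else. Set
$$b_0=\theta,\qquad b_g=\frac{1-\theta}{2N}\sum_ig(x_i,a_i).$$
Consider the classifier that predicts $a_i$ at $x_i^+$ with probability $(1-\theta)/(1+\theta\xi_i)$, and rejects in all other cases. It has $W=0$.

Take any procedure, and average over the hidden signs. We may assume $\mathbb E\,W\le\theta$, since otherwise the claim already holds. Then $\mathbb E\,\mathcal R(\hat\pi)\le2\theta$.

Draw $A_i^\pm\sim\hat\pi(\cdot\mid x_i^\pm)$. Let $m^+$ and $m^-$ count the draws of each type that have loss one. Every point has mass at least $(1-\theta)/(2N)$, so
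$$\mathbb E(m^++m^-)\le\frac{4\theta N}{1-\theta}\le5T .$$

Let $U$ be the set of cells absent from the sample, and put
$$v_i=\mathbb E_A\big[\mathbf g(x_i,A_i^+)-\mathbf g(x_i,A_i^-)\big].$$
Given the sample, the output and the other signs, the signs indexed by $U$ remain independent and uniform. They enter the vector of quota errors through the term $\frac\theta{2N}\sum_{i\in U}\xi_iv_i$. This term is symmetric, so
$$\mathbb E\,W\ge\frac\theta{2N}\,\mathbb E\Big\|\sum_{i\in U}\xi_iv_i\Big\|_\infty .$$

On the right side, we may replace all signs by fresh ones and compare with the sum in (9). The difference of the two sums is the average over $A$ of four Rademacher sums:

- one over the at most $T$ sampled cells;
- two over the at most $m^+$ cells of $U$ with $A_i^+\ne a_i$;
- one over the at most $m^-$ cells of $U$ with $A_i^-\ne r$.

Its expected norm is therefore at most
$$R+2\Big(1+\frac{\mathbb E\,m^+}T\Big)R+\Big(1+\frac{\mathbb E\,m^-}T\Big)R\le14R .$$
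Together with (9), this gives $\mathbb E\,W\ge\theta R/(2N)=2^{-19}\mathfrak R_T$. ∎

### 5.2 The number of predictions matters in Theorem 1

Theorem 3 does not depend on $|\mathcal A|$. In contrast, competing with a single auditable classifier can require of order $\log|\mathcal A|/\log\log|\mathcal A|$ samples.

**Proposition 1.** For every $T$, there are a set $\mathcal A$ with $\log|\mathcal A|=O(T\log T)$, a family $\mathcal C$, and a collection of laws with the following properties. Under each law, some $\pi$ has $V(\pi)=0$ and $e_n(\pi)\le n^{-1/2}$ for all $n$. Yet every procedure using $T$ samples has $\mathbb E\,V(\hat\pi)\ge1/5$ under one of these laws.

*Proof.* Put $N=16T$, $q=1/(16N)$, and $|\mathcal A|=16q^{-(T+1)}$. A feature is a pair $(s,U)$ with $s\in\{\pm1\}$ and $U\subseteq\mathcal A$. The family $\mathcal C$ consists of $c_0=\mathbf 1\{a\notin U\}$ and the functions $s\,h(a)$ for $h:\mathcal A\to\{-1,0,1\}$.

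Draw $a^\star$ uniformly from $\mathcal A$. For $i\in[N]$, let $s_i=(-1)^i$. Let $U_i$ contain $a^\star$, and each other prediction independently with probability $q$. Let $P$ be uniform on these $N$ individuals. The constant classifier $a^\star$ has the stated properties.

Condition on which individuals are sampled, and consider an unsampled individual $i$. Its prediction depends on at most $T+1$ of the sets. Given those sets, $a^\star$ is uniform on their intersection. By (1), the prediction equals $a^\star$ with probability at most $1/(|\mathcal A|q^{T+1})=1/16$. The probability that it differs from $a^\star$ and lies in the set of another unsampled individual is at most $Nq=1/16$.

Call $a$ *private* to an unsampled $i$ if $a\in U_i$ and $a$ lies in the set of no other unsampled individual. Let $\gamma$ be the population probability that the individual is unsampled and receives a prediction private to it. Since $T/N=1/16$,
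$$\mathbb E(1-\gamma)\le\frac3{16}+\mathbb E\,\mu^{\hat\pi}(c_0)\le\frac3{16}+\mathbb E\,V(\hat\pi).$$

Choose $h(a)=s_i$ when $a$ is private to $i$, and $h(a)=0$ otherwise. This constraint shows that $V(\hat\pi)\ge2\gamma-1$. Combining the two bounds gives $\mathbb E\,V(\hat\pi)\ge5/24$. ∎

## 6 Conclusion

For finitely many predictions, known bounded constraints can be enforced with nearly the sample size needed to audit one classifier that satisfies them. This holds however complex the family of constraints is.

Several questions remain open. The squared logarithm in Theorem 1 does not match the lower bound of Proposition 1. We do not know whether the remainder $n/T$ in Theorem 2 is necessary. Constraints that depend on unobserved labels are covered only through plug-in estimates. Finally, it would be useful to obtain the same guarantees without solving a program at prediction time.
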